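# Whittle Index Scheduling of Symmetric Markov Sources Is Asymptotically QAoII-Optimal for All Independent Markov Queries If and Only If the Sources Are Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station schedules $N_u$ symmetric $N$-state Markov sources over $M$ unreliable channels to minimize the Age of Incorrect Information at Query (QAoII). The queries of each user are modulated by an independent, observed, finite Markov chain. We prove that the Whittle Index always exists and that the guarantee for the index policy depends on $N$. For $N=2$, its total cost exceeds the optimum by $O(\sqrt M\log(6N_u/M))$, even if all users differ. The constant depends only on a lower bound on the source transition probabilities. For every $N\ge3$, we construct a three-class network with error-free channels in which the excess is $\Omega(N_u)$. The upper bound extends to every $N$ when $M/N_u$ is small enough in terms of lower bounds on the user parameters. Purely Bernoulli queries with $N\ge3$ and larger $M/N_u$ remain open.

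## I. Introduction

Large monitoring systems have many more sources than channels, so they must decide which updates are worth sending. The Age of Information (AoI) ranks updates by freshness [1]. The Age of Incorrect Information (AoII) counts only the time during which the receiver is wrong [2], and the AoI at Query counts only the instants at which information is used [3]. Ayik, Ceran and Uysal [4] combined the last two ideas into the QAoII. They derived a Whittle Index (WI) policy for Bernoulli queries, evaluated it by simulation, and left its performance guarantees open.

Such guarantees do not follow from the existence of the index [5]. In [6], asymptotic optimality is proved when the mean-field dynamics have a global attractor, and a counterexample without this property is given. The extensions in [7], [8] keep the attractor assumption. For the AoI, asymptotic optimality is shown under a recurrence assumption in [9] and for two user classes in [10]. Index policies for other AoII models are developed in [11]–[13]. In [14], the AoI at Query is proved indexable for two-state Markov queries, and near-optimality is observed numerically.

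Another line of work avoids the attractor assumption by replacing the index policy. Simulated copies of the users are followed in [15], and fully heterogeneous systems are treated in [16]. In [17], a class of locally unstable systems is shown to have a per-user gap of $\Omega(N_u^{-1/2})$ to the relaxation bound under every policy. These results do not determine whether the WI policy works for the AoII or the QAoII.

In this paper, we allow independent finite-state Markov query processes in the model of [4] and determine the alphabet sizes for which the WI policy is always asymptotically optimal. The index exists for every $N$ (Theorem 1). For binary sources with transition probabilities bounded below, the per-user gap is $O(N_u^{-1/2})$ (Theorem 2). This needs no user classes, attractor assumption or mixing bound on the queries, and it covers both policies of [4]. A bound of the same order holds for all $N$ when channels are sufficiently scarce (Corollary 1). However, for every $N\ge3$, some Markov queries make the per-user gap stay positive in steady state (Theorem 3).

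The reason is that an unserved user enters the wrong state $N-1$ times as readily as it leaves it. When $N=2$, one scheduling deviation changes the future demand for channels by less than one in absolute sum. When $N\ge3$, it can be amplified.

## II. System Model

We use the sources and channels of [4]. There are $N_u$ independent users, and at most $M$ of them transmit in each frame, where $1\le M\le N_u$. Source $i$ moves to each of its $N-1$ other states with probability $p_{t_i}>0$ and stays with probability $p_{R_i}=1-(N-1)p_{t_i}>p_{t_i}$. Its transmissions succeed with probability $p_{s_i}>0$. Put

$$\gamma_i=p_{t_i},\quad \alpha_i=(N-1)\gamma_i,\quad \sigma_i=p_{s_i}(1-N\gamma_i),\quad b_i=1-\gamma_i,\quad a_i=b_i-\sigma_i .$$

Then $a_i\ge\alpha_i$. Let $\gamma_*>0$ be a lower bound on all $\gamma_i$. We drop the index $i$ when discussing one user.

### A. AoII Dynamics

The base station observes the AoII $\Delta_i(t)$, with $\Delta_i(0)=0$, and chooses actions $A_i(t)\in\{0,1\}$. In each frame the AoII either resets to zero or grows by one, and

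$$\mathbb P(\Delta(t+1)=0\mid \Delta(t),A(t))=\begin{cases}1-\alpha,&\Delta(t)=0,\\ \gamma+\sigma A(t),&\Delta(t)\ge1.\end{cases}\tag{1}$$

Transmitting at $\Delta=0$ has no effect, so we take $A=0$ there.

We realize (1) with independent uniform variables $\omega_i(t)$, a reset occurring when $\omega_i(t)$ is below the stated probability. Whatever the state and action, $\omega<\gamma$ gives a *forced reset* and $\omega>1-\alpha$ gives a *forced increment*. Let $S_i(t)$ be the time since the last forced reset, or since time zero. These variables are independent across users, and under every policy

$$\Delta_i(t)\le S_i(t),\qquad \mathbb P(S_i(t)>u)\le\exp(-\gamma_*u).\tag{2}$$

### B. QAoII Optimization

User $i$ has a stationary, irreducible, finite Markov chain $E_i(t)$, observed at time $t$. These chains are independent of each other and of the sources and channels. A query occurs with probability $q_i(E_i(t))$.

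A constant $q_i$ gives the Bernoulli queries of [4], and $q_i\equiv1$ gives the AoII. The model also contains bursty queries, queries announced a fixed time ahead, and periodic queries with independent uniform phases.

**Problem 1 (QAoII with Markov queries).** Over causal policies $\phi$ with $\sum_iA_i(t)\le M$, minimize

$$J^\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\sum_i q_i(E_i(t))\Delta_i(t).$$

Let $J^*$ be the infimum. A policy is *asymptotically optimal* along a sequence of networks if $(J^\phi-J^*)/N_u\to0$.

## III. Whittle Index Policies for Markov Queries

Following [5], we replace the channel constraint by a price $\lambda\ge0$ per transmission. A bar denotes averaging over the next query state, as in $\bar U(e,\Delta)=\mathbb E[U(E(1),\Delta)\mid E(0)=e]$. The least expected cost until the next forced reset solves

$$\begin{aligned}U(e,0)&=\alpha\bar U(e,1)+(b-\alpha)\bar U(e,0),\\ U(e,\Delta)&=q(e)\Delta+b\bar U(e,\Delta+1)-\Gamma_\lambda(e,\Delta)^+,\\ \Gamma_\lambda(e,\Delta)&=\sigma[\bar U(e,\Delta+1)-\bar U(e,0)]-\lambda\qquad(\Delta\ge1).\end{aligned}\tag{3}$$

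This is a Bellman equation with discount $b$, so it has a unique solution of linear growth. Set $\Gamma_\lambda(e,0)=-\lambda$.

Since $a\ge\alpha$, value iteration shows that $U$ is nondecreasing in $\Delta$. It follows from (3) that $h(e,\Delta)=U(e,\Delta)-U(e,0)$ satisfies $q(e)\Delta\le h(e,\Delta)\le\Delta+b\bar h(e,\Delta+1)$. Iterating gives

$$q(e)\Delta\le h(e,\Delta)\le\Delta/\gamma+b/\gamma^2.\tag{4}$$

To pass to average cost, let $g(\lambda)=\gamma\,\mathbb EU(E(0),0)$ and let $\psi$ solve the Poisson equation $\psi-\bar\psi=\gamma\bar U(\cdot,0)-g$. Then $V=U+\psi$ satisfies

$$q\Delta+\lambda A+\mathbb E[V(\text{next state})]=V+g+\Gamma_\lambda^+-A\Gamma_\lambda .$$

Sum this over users and frames, using (2) to bound the terminal term. With $L(\lambda)=\sum_ig_i(\lambda)-\lambda M$, we obtain

$$J^\phi=L(\lambda)+\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big[\lambda\Big(M-\sum_iA_i\Big)+\sum_i\big(\Gamma_{i,\lambda}^+-A_i\Gamma_{i,\lambda}\big)\Big].\tag{5}$$

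In particular, $J^*\ge L(\lambda)$.

**Definition 1 (Threshold response).** Suppose a user transmits in frame $t$ exactly when $\Delta(t)\ge\theta_t$, for given thresholds $\theta_t\in\{1,2,\dots,\infty\}$. Let $\mu_t$ be the law of $\Delta(t)$ started from some $j\ge1$, minus its law started from $0$. Put $F_t(l)=\sum_{m\ge l}\mu_t(m)$ and $F_t(\infty)=0$. The *response* is the sequence $k_t=F_t(\theta_t)$.

Forced resets give $|k_t|\le b^t$. For $l\ge1$, (1) gives

$$F_{t+1}(l+1)=bF_t(l)-\sigma F_t(\max\{l,\theta_t\}),\qquad F_{t+1}(1)=(b-\alpha)F_t(1)-\sigma k_t.\tag{6}$$

**Definition 2 (Indexability).** A user is *indexable* if the set of states with $\Gamma_\lambda\le0$, where idling is optimal, grows with $\lambda$. Its index $W(e,\Delta)$ is the least $\lambda\ge0$ at which $(e,\Delta)$ belongs to this set.

**Theorem 1.** *Every user in Problem 1 is indexable. The sign of $\Gamma_\lambda$ is that of $W-\lambda$, and*

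$$\gamma|W-\lambda|\le|\Gamma_\lambda|\le|W-\lambda|.\tag{7}$$

*The index is nondecreasing in $\Delta$, vanishes at $\Delta=0$, and for $\Delta\ge1$ satisfies*

$$\sigma\bar q(e)(\Delta+1)\le W(e,\Delta)\le\Delta/\gamma+1/\gamma^2.\tag{8}$$

*Proof.* As in [14], [18], we show that transmitting now increases the expected total number of transmissions. Define

$$Z_t(\infty)=\sigma\sum_{u<t}b^{-u-1}k_u,\qquad Z_t(l)=Z_t(\infty)+b^{-t}F_t(l).$$

With $s=\sigma/b$, equation (6) becomes

$$\begin{aligned}Z_{t+1}(1)&=(1-\alpha/b)Z_t(1)+(\alpha/b)Z_t(\infty),\\ Z_{t+1}(l+1)&=Z_t(l)&&(l\le\theta_t),\\ Z_{t+1}(l+1)&=(1-s)Z_t(l)+sZ_t(\theta_t)&&(\theta_t<l\le\infty).\end{aligned}$$

These are convex combinations, and $Z_0$ takes values in $\{0,1\}$. Summation by parts therefore gives

$$\sigma\sum_{t\ge0}k_t=\gamma\sum_{t\ge1}b^tZ_t(\infty)\in[0,b].$$

Monotonicity of $U$ gives an optimal policy with one threshold for each $e$. As a function of $\lambda$, $U$ is a minimum of affine functions with slopes in $[0,1/\gamma]$. It is therefore Lipschitz, and almost everywhere its derivative is the discounted transmission count of that policy.

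Conditioning on the query path gives $\partial_\lambda\Gamma_\lambda=\sigma\,\mathbb E\sum_tk_t-1\in[-1,-\gamma]$ for $\Delta\ge1$. Since $\Gamma_0\ge0$, there is a unique zero $W$, and (7) follows. Monotonicity in $\Delta$ is inherited from $\Gamma_\lambda$. Finally, $W=\sigma\bar h(e,\Delta+1)$ at price $W$, so (4) gives (8). ∎

**Algorithm 1 (WI policy).** In every frame:

1. Evaluate $W_i(E_i(t),\Delta_i(t))$ for each user.
2. Rank the users with positive index in decreasing order of index, breaking ties in favor of smaller user numbers.
3. Serve the first $M$, or all of them if there are fewer.

Let $J^W$ be its cost. For constant $q_i$, this is the WI policy of [4], with index zero for users whose receiver is correct.

**Definition 3 (Reference policy).** A *reference policy at price $\lambda$* consists of transmission probabilities $r_i(e,\Delta)$ that equal $1$ where $W_i>\lambda$, and $0$ where $W_i<\lambda$ or $\Delta=0$. Its *demand* $D$ is the total stationary transmission rate when the users follow it independently, with no channel limit.

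The next lemma shows that the lower bound is nearly attainable for every $N$. Its policy is an adaptation of the one in [15].

**Lemma 1.** *Suppose a reference policy at price $\lambda$ has $D\le M+1$, and also $D\ge M$ if $\lambda>0$. Then*

$$J^*\le L(\lambda)+3\gamma_*^{-2}\sqrt M\log(3N_u).$$

*Proof.* Simulate a copy of each user that follows $r_i$ and shares the user's query chain. Serve as many as possible of the users whose copies transmit. After each frame, sample $\omega_i(t)$ conditionally on the observed real transition and use it to update the copy. Each pair is then driven by common uniform variables, and the copies are independent. By (5), the copies cost $L(\lambda)+\lambda(M-D)\le L(\lambda)$.

A user and its copy agree after a forced reset and until a request is refused. Charge each refusal with the user's cost until its next forced reset. The conditional mean charge is at most $S_i(t)/\gamma_*+1/\gamma_*^2$. By independence, the limiting mean number of refusals per frame is at most $1+\sqrt D/2\le1+\sqrt M$.

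Write $S_i\le u+(S_i-u)^+$ with $u=\gamma_*^{-1}\log N_u$. By (2), the mean charge per frame is at most $\gamma_*^{-2}[(1+\sqrt M)(1+\log N_u)+1]$, which gives the claim. ∎

We now compare Algorithm 1 with a reference policy. Along the trajectory of Algorithm 1, put

$$r_i(t)=r_i(E_i(t),\Delta_i(t)),\qquad R(t)=\sum_ir_i(t),\qquad\delta_i(t)=A_i(t)-r_i(t).$$

We call $\delta_i(t)$ a *deviation*. Let $\xi_i(s)$ be the indicator of $\Delta_i(s+1)=0$ minus its probability in (1).

Condition on all query paths. Let $f^i_{s,t}(j)$ be the probability that user $i$ transmits at time $t$ if it follows $r_i$ from age $j$ at time $s$. Set

$$f_i(t)=f^i_{0,t}(0),\qquad k^i_{s,t}=f^i_{s+1,t}(\Delta_i(s)+1)-f^i_{s+1,t}(0).$$

Then $|k^i_{s,t}|\le b_i^{t-s-1}$. If $r_i$ is a threshold rule, $(k^i_{s,t})_{t>s}$ is a response in the sense of Definition 1.

**Lemma 2.** *We have*

$$r_i(t)=f_i(t)-d_i(t)-m_i(t),\qquad d_i(t)=\sum_{s<t}\sigma_ik^i_{s,t}\delta_i(s),\qquad m_i(t)=\sum_{s<t}k^i_{s,t}\xi_i(s).\tag{9}$$

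*The $f_i(t)$ are independent across users. Given the query paths, the terms $k^i_{s,t}\xi_i(s)$, ordered by frame and then by user, are martingale differences.*

*Proof.* The actual reset probability exceeds the reference one by $\sigma_i\delta_i(s)$. Hence

$$f^i_{s+1,t}(\Delta_i(s+1))-f^i_{s,t}(\Delta_i(s))=-k^i_{s,t}\big(\sigma_i\delta_i(s)+\xi_i(s)\big).$$

Summing over $s$ gives (9). The other claims hold because $f_i(t)$ depends only on $E_i$, and the query paths are independent of the variables $\omega$. ∎

## IV. Optimality Results

### A. Results: Binary Sources

**Theorem 2.** *Let $N=2$. For every instance of Problem 1 with all $p_{t_i}\ge\gamma_*$,*

$$J^W-J^*\le\left(\frac{5\sqrt M}{\gamma_*^4}+\frac1{\gamma_*^7}\right)\log\frac{6N_u}{M}.$$

*Thus, for fixed $\gamma_*$, the per-user gap is $O(N_u^{-1/2})$, uniformly over $M$, the channels and the query chains.*

The binary alphabet is used only in the following lemma.

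**Lemma 3.** *If $N=2$, every threshold response satisfies $\sigma\sum_t|k_t|\le1-2\gamma^2$.*

*Proof.* Let $\Phi_t=\sum_{l\ge1}|\mu_t(l)|$. Then $\Phi_0=1$, and $|\mu_t(0)|\le\Phi_t$ because $\mu_t$ has total mass zero. Since $\alpha=\gamma$,

$$\Phi_{t+1}=b\Phi_t-\sigma\sum_{l\ge\theta_t}|\mu_t(l)|+\alpha|\mu_t(0)|\le\Phi_t-\sigma|k_t|-\gamma\big(\Phi_t-|\mu_t(0)|\big).$$

On positive ages, $\mu_1$ has mass $-\gamma$ at age $1$ and mass $a$ or $b$ at age $j+1$. Both $a$ and $b$ are at least $\gamma$, so $\Phi_1-|\mu_1(0)|=2\gamma$. Summing over $t$ proves the lemma. ∎

The next step is a small-gain argument in the spirit of [19].

**Lemma 4.** *For any $N$, let $D(\lambda)$ be the demand of $r_i=\mathbf 1\{W_i>\lambda\}$, and let $\lambda^*=\inf\{\lambda\ge0:D(\lambda)\le M\}$. Suppose that, for some $\eta\in(0,1)$, every response generated along a query path by a threshold reference policy at price $\lambda^*$ satisfies $\sigma_i\sum_t|k_t|\le1-\eta$. Then*

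$$J^W-J^*\le\frac1{\gamma_*^2}\left(\frac{9\sqrt M}{\eta}+\frac4{\gamma_*\eta^2}\right)\log\frac{6N_u}M.\tag{10}$$

*Proof.* **Choice of the reference.** Let $Y_\ell$ count the users with index above $\ell$. By (2) and (8), under any policy $Y_\ell\le Y'_\ell$, where $Y'_\ell$ is a sum of independent indicators and

$$\mathbb EY'_\ell\le N_u\exp(1-\gamma_*^2\ell).\tag{11}$$

At $\ell_0=\gamma_*^{-2}\log(6N_u/M)$, this is at most $M/2$. Hence $\lambda^*\le\ell_0$.

Demand is continuous under pointwise convergence of policies, since a stationary action depends only on the finite history after the last forced reset. Thus $D(\lambda^*)\le M$. If $\lambda^*=0$, take $r_i=\mathbf 1\{W_i>0\}$.

If $\lambda^*>0$, the same continuity shows that $\mathbf 1\{W_i\ge\lambda^*\}$ has demand at least $M$. Switch users $1,2,\dots$ from the strict to the weak inequality until the demand reaches $M$. This gives $M\le D\le M+1$.

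In both cases, the users with $r_i(t)=1$ come first in the ranking of Algorithm 1. All deviations in a frame therefore have the same sign, and

$$\sum_i|\delta_i(t)|\le|R(t)-D|+1.\tag{12}$$

**Number of deviations.** Let $\langle\cdot\rangle$ denote expectation averaged over $t<T$, and put $X=1+\langle|R-D|\rangle$. We omit terms that vanish as $T\to\infty$. Exchanging the sums over $s$ and $t$ in (9) and using (12) gives

$$\Big\langle\sum_i|d_i|\Big\rangle\le(1-\eta)X.$$

The mean of $\sum_if_i(t)$ tends to $D$, and its variance is at most its mean. Since $|d_i|\le1/\gamma_*$, equation (9) gives $m_i^2\le2(f_i+r_i)+2|d_i|/\gamma_*$. The $m_i$ are orthogonal to each other and to functions of the query paths. Using $\gamma_*\le1/2$, we get

$$\Big\langle\Big(\sum_if_i-D-\sum_im_i\Big)^2\Big\rangle\le5D+3X/\gamma_*.$$

Summing (9) over users now yields $\eta X\le1+\sqrt{5D}+\sqrt{3X/\gamma_*}$. The last term is at most $\eta X/2+3/(2\gamma_*\eta)$, and $D\le2M$. Therefore

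$$X\le9\sqrt M/\eta+3/(\gamma_*\eta^2).\tag{13}$$

**Cost of deviations.** Consider the bracket in (5) at price $\lambda^*$. If $R\le M$, it is at most $\lambda^*(M-R)$, because $\Gamma_{\lambda^*}\ge-\lambda^*$. If $R>M$, (7) bounds it by

$$\sum_{i\text{ unserved}}(W_i-\lambda^*)^+=\int_{\lambda^*}^\infty(Y_\ell-M)^+\,d\ell .$$

Since $Y_\ell\le R$ for $\ell\ge\lambda^*$, the bracket is always at most

$$\ell_0(|R-D|+1)+\int_{\ell_0}^\infty(Y'_\ell-M)^+\,d\ell.$$

For $\ell\ge\ell_0$, the inequality $(x-M/2)^+\le x^2/(2M)$ gives

$$\mathbb E(Y'_\ell-M)^+\le\frac{\operatorname{Var}Y'_\ell}{2M}\le\frac{\mathbb EY'_\ell}{2M}.$$

By (11), the integral has mean at most $1/(4\gamma_*^2)$. Combining this with (13) and $J^*\ge L(\lambda^*)$ proves (10). ∎

Theorem 2 follows from Lemmas 3 and 4 with $\eta=2\gamma_*^2$.

### B. Results: Scarce Channels

**Corollary 1.** *For all $\gamma_*,\nu>0$ there is $m_0>0$ with the following property. If $\gamma_i\ge\gamma_*$ and $\sigma_i\,\mathbb Eq_i(E_i(0))\ge\nu$ for all users, and $M\le m_0N_u$, then (10) holds with $\eta=\gamma_*/2$, for any $N$.*

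*Proof.* Put $\lambda_1=\gamma_*^{-2}\log(6/\gamma_*^2)$ and $l=\lceil2\lambda_1/\nu\rceil$. We have $\sigma\bar q(E)\ge\nu/2$ with probability at least $\nu/2$. Independently, the last $l$ transitions are forced increments with probability at least $\gamma_*^l$. On both events, $W>\lambda_1$ by (8). Hence $m_0=\nu\gamma_*^l/3$ ensures $\lambda^*\ge\lambda_1$.

By (8) again, all reference thresholds are then at least $\theta=\lceil\gamma_*^{-1}\log(2/\gamma_*^2)\rceil$. Before time $\theta$, only the initial error in Definition 1 can be served. Each transmission ends that error with probability $\sigma+\gamma\le1$. Thus

$$\sigma\sum_t|k_t|\le\frac\sigma{\sigma+\gamma}+\frac{b^\theta}\gamma\le1-\frac{\gamma_*}2,$$

and Lemma 4 applies. ∎

### C. Results: Three or More Source States

**Theorem 3.** *For every $N\ge3$, there are three user classes with $p_s=1$, an integer $K$, and constants $m\in(0,1)$ and $c_1>0$ with the following property. The first class has Markov queries and the other two have Bernoulli queries. With class sizes $n,Kn,Kn$ and $M=\lfloor mN_u\rfloor$,*

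$$J^W-J^*\ge c_1N_u\qquad\text{for all sufficiently large }n.$$

The first class, the *session users*, amplifies deviations of alternating sign. The other two, the *buffer users*, absorb the resulting overflow. We show that the oscillation is much easier to enter than to leave.

*Proof.* **Step 1: Session users.** Take $p_s=1$ and $\gamma<1/(2N)$ small, so that $a=\alpha$ and $\sigma=b-\alpha=1-N\gamma$. The query chain moves through $0,1,\dots,16$ in order. From $16$, it stays or returns to $0$ with equal probabilities. Let $q(e)=N\gamma w(e)$, where

$$w(1)=w_1\in[1,2],\qquad w(e)=2/19\quad(2\le e\le9),\qquad w(e)=1\ \text{otherwise}.$$

At price $1$, consider the policy with threshold $9$ for $1\le e\le8$ and threshold $1$ elsewhere. Compute $h$ and $\Gamma$ from the value function of this policy, and write $h=1+N\gamma u$ for $\Delta\ge1$. Policy evaluation gives

$$u(e,\Delta)=\begin{cases}w(e)\Delta+\alpha\bar u(e,\Delta+1)-\alpha\bar u(e,1)&\text{if it transmits},\\ w(e)\Delta-1+b\bar u(e,\Delta+1)-\alpha\bar u(e,1)&\text{if it idles}.\end{cases}$$

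A persisting error reaches a transmitting state within eight steps. The finite norm $\|u\|=\sup|u|/\Delta$ therefore satisfies $\|u\|\le O(1)+O(\gamma)\|u\|$, so it stays bounded as $\gamma\to0$. Consequently,

$$\frac{\Gamma(e,\Delta)}{N\gamma}=\sigma\bar u(e,\Delta+1)-1=\sum\big(w(e')\Delta'-1\big)+O(\gamma\Delta).$$

The sum runs over the subsequent states $(e',\Delta')$ of a persisting error, up to and including the first transmitting one. Its values are as follows.

| State | Value of the sum |
|---|---|
| $e\ge9$ | $\Delta$ |
| $1\le e\le8,\ \Delta\ge9$ | $(2\Delta-17)/19$ |
| $1\le e\le8,\ 1\le\Delta\le8$ | at most $-1/19$ |
| $e=0,\ \Delta=1$ | $2w_1-68/19$ |
| $e=0,\ \Delta\ge2$ | at least $2w_1-68/19+\Delta-1$ |

For small $\gamma$, continuity gives $w_1\in(1,2)$ with $\Gamma(0,1)=0$. All other signs then agree with the policy, so its value function solves (3). We call $(0,1)$ the *critical state*. Its index is $1$. By (7), every other session index differs from $1$ by more than some $\varepsilon\in(0,1)$.

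Let the reference follow this policy, except that it transmits with probability $1/2$ in the critical state.

**Step 2: Amplification.** Consider a deviation in the critical state at time $s$. Its response compares ages $2$ and $0$ at time $s+1$. Nothing is served before $s+8$, and at that time only the initial error is old enough. Thus $k_{s,s+8}=b^7$. The next threshold is $1$, so (6) gives $k_{s,s+9}=\sigma^8-\sigma b^7$.

Since $\sigma=b-\alpha$, the signed measure has no mass at age zero at time $s+10$. From then on its support moves up by one per frame, and it lies in $[9,\infty)$ by the time the threshold returns to $9$. All later responses therefore vanish.

The only nonzero coefficients are $\sigma k_{s,s+8}=\kappa_8$ and $\sigma k_{s,s+9}=-\kappa_9$, where

$$\kappa_8=\sigma b^7=1-(N+7)\gamma+O(\gamma^2),\qquad\kappa_9=\sigma^2(b^7-\sigma^7)=7(N-1)\gamma+O(\gamma^2).$$

Because $N\ge3$, for small $\gamma$ we have

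$$\beta:=\kappa_8+\kappa_9-1=(6N-14)\gamma+O(\gamma^2)\in(0,1).\tag{14}$$

For small $\gamma$, the polynomial $P(z)=1-\kappa_8z^8+\kappa_9z^9$ also has no zero on the unit circle. Indeed, such zeros would satisfy $|\kappa_8-\kappa_9z|=1$. Along a sequence $\gamma\to0$, we would have $z^8\to1$ and

$$\operatorname{Re}z=\frac{\kappa_8^2+\kappa_9^2-1}{2\kappa_8\kappa_9}\to-\frac{N+7}{7(N-1)}.$$

No eighth root of unity has a rational real part in $(-1,0)$. We now fix $\gamma$.

**Step 3: Buffer users.** Let $K=12N^2$. Both buffer classes have $p_s=1$ and $p_t=\gamma'=(1-\sigma')/N$, where $\sigma'\in(0,1/2]$ is chosen in Step 4.

Their indices are proportional to their query probabilities and are unbounded in $\Delta$. Choose these probabilities so that the indices at age $1$ are $1+\varepsilon'$ and $1-\varepsilon'$, where $0<\varepsilon'<\varepsilon$ and no buffer index equals $1$. The resulting values may exceed one. This is harmless, since dividing all query probabilities by a common constant rescales the costs and leaves Algorithm 1 unchanged.

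Buffer users have the reference $\mathbf 1\{W>1\}$. The total demand $D$ is proportional to $n$, and we set $M=\lfloor D\rfloor$. Lemma 1 gives $J^*\le L(1)+o(n)$. It remains to prove

$$\liminf_{n\to\infty}\,(J^W-L(1))/n>0.\tag{15}$$

The query chains are aperiodic, and simultaneous forced resets have positive probability. The network is therefore uniformly ergodic for each $n$, and by (2), $J^W$ is its stationary cost. We use the two-sided stationary process, letting the initial time in Lemma 2 tend to $-\infty$.

Let $x(t)=M-R(t)$. Let $n_c(t)$ count the users in the critical state, and let $v(t)$ be their total deviation. Algorithm 1 gives $v(t)=[x(t)]_t$, where $[\cdot]_t$ clips to the interval $[-n_c(t)/2,n_c(t)/2]$. By (9) and Step 2,

$$x(t)=\kappa_8v(t-8)-\kappa_9v(t-9)+\Theta(t)+\Xi(t).\tag{16}$$

Here $\Theta=D-\sum_if_i+\sum_im_i$. The term $\Xi$ consists of $M-D$ and the contributions of all noncritical deviations.

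In the following estimates, $c>0$ depends only on $N$ and $\gamma$, while $C$ may also depend on $\sigma'$. The sum of the $(k^i_{s,t})^2$ over $i$ and $s$ is at most $N_u/\gamma$. The Hoeffding and Azuma inequalities therefore give

$$\mathbb P(|\Theta(t)|>un)\le4\exp(-cu^2n),\tag{17}$$

and likewise for the buffer part of $\Theta$. Put $\rho=8NK\sigma'$ and assume $\rho\le1$. Buffer deviations contribute at most $2Kn\sigma'/\gamma'\le\rho n/2$ to $|\Xi|$.

Let $\chi=\mathbb P(E=0)\gamma\alpha/4$, computed for a session user. Call frame $t$ *good* if:

- $|x(t)|\le2n$;
- each buffer class has at least $2n$ users of age $1$;
- $n_c(t)\ge2\chi n$.

A frame is good except with probability $C\exp(-cn)$. For the first condition, session users move $R-D$ by at most $n$, and buffer users move it by at most $\rho n/2$ plus their noise. For the other two, count the users with a forced reset followed by a forced increment. These counts are binomial, with means at least $3n$ per buffer class and $4\chi n$ for session users with $E=0$.

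In a good frame, at most $M$ users have index above $1+\varepsilon'$, and at least $M$ have index at least $1-\varepsilon'$. So no noncritical session user deviates. Such deviations thus contribute at most $n\sum_{s<t}b^{t-s-1}\mathbf 1\{s\text{ is not good}\}$ to $|\Xi(t)|$. Markov's inequality gives

$$\mathbb P(|\Xi(t)|>\rho n)\le C\exp(-cn).\tag{18}$$

**Step 4: The oscillation is hard to leave.** For $y(t)=(-1)^tx(t)$, equation (16) reads

$$y(t)=\kappa_8[y(t-8)]_{t-8}+\kappa_9[y(t-9)]_{t-9}+(-1)^t\big(\Theta(t)+\Xi(t)\big).\tag{19}$$

Let $H_t$ be the event that $y(s)\ge\chi n$ for $t-8\le s\le t$. Suppose $\rho\le\beta\chi/4$. By (14), $H_t$ implies $H_{t+1}$ whenever frames $t-7$ and $t-8$ are good, $|\Xi(t+1)|\le\rho n$, and $|\Theta(t+1)|\le\beta\chi n/2$. Hence

$$\mathbb P(H_t\setminus H_{t+1})\le C\exp(-c_0n),$$

where $c_0\in(0,c]$ does not depend on $\sigma'$.

For even $\tau>0$, stationarity gives $\mathbb P(H_0)=\mathbb P(H_\tau)$. Entering is therefore exactly as likely as leaving:

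$$\mathbb P(H_\tau\setminus H_0)=\mathbb P(H_0\setminus H_\tau)\le\tau C\exp(-c_0n).\tag{20}$$

Put $u_0=4\rho/\beta$ and $\zeta=2u_0/K$. Fix $\sigma'$ small enough that

$$u_0\le\chi,\qquad\zeta<1/(2N),\qquad18NK\zeta<c_0.\tag{21}$$

**Step 5: Optimality would force $x$ to be small.** Suppose (15) fails, and pass to a subsequence with $J^W-L(1)=o(n)$. By (5) and (7), each unused channel and each noncritical deviation costs at least a fixed positive amount. Their expected number per frame is thus $o(n)$.

It follows that $x-v$ and $\Xi$ are $o(n)$ in $L^1$. So is $\Theta$, by (17). Equation (16) now gives

$$\mathbb E|v(t)-\kappa_8v(t-8)+\kappa_9v(t-9)|=o(n).$$

By Step 2, $1/P$ has an absolutely summable Laurent series on the unit circle. Since $v$ is bounded and stationary, convolving with this series gives $\mathbb E|v(t)|=o(n)$. Hence $\mathbb E|x(t)|=o(n)$.

**Step 6: From small $x$, the oscillation is too easy to enter.** Define a law $\mathbb Q$ as follows. For $t=1,\dots,9$, add $(-1)^t\zeta$ to the probability of a reset between frames $t-1$ and $t$, for every user in the buffer class with the larger index. The original probabilities lie in $[1/(2N),1-1/(2N)]$, so

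$$d\mathbb Q/d\mathbb P\le(1+2N\zeta)^{9Kn}\le\exp(18NK\zeta n).\tag{22}$$

These users have reference threshold $1$ and $p_s=1$. By (6), their response is $k_{s,t}=\mathbf 1\{t=s+1\}$. Under $\mathbb Q$, therefore,

$$\Theta(t)=\Theta'(t)+(-1)^t\,2u_0n\,\mathbf 1\{1\le t\le9\},$$

where $\Theta'(t)$ is centered and has variance $O(n)$.

Fix $\tau$. With $\mathbb Q$-probability tending to one, all of the following hold:

- $|y(t)|\le\rho n$ for $-8\le t\le0$, by Step 5, since the two laws agree up to time zero;
- frames $-8,\dots,\tau$ are good and have $|\Xi(t)|\le\rho n$, by Step 3, (21) and (22);
- $|\Theta'(t)|\le\rho n$ for $1\le t\le\tau$.

On this event $H_0$ fails, because $\rho<\chi$. For $1\le t\le9$, equation (19) gives $y(t)\ge2u_0n-4\rho n\ge u_0n$. Afterwards, if nine consecutive values of $y$ are at least $un$, with $u_0\le u\le\chi$, then the next is at least

$$(1+\beta)un-2\rho n\ge(1+\beta/2)un.$$

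The lower bound thus grows geometrically every nine frames until it reaches $\chi n$, and it stays there. So $H_\tau$ holds for an even $\tau$ that does not depend on $n$. By (22), for large $n$ in the subsequence,

$$\mathbb P(H_\tau\setminus H_0)\ge\tfrac12\exp(-18NK\zeta n).$$

This contradicts (20) and (21), and proves (15). ∎

## V. Conclusion

For symmetric Markov sources with independent, observed, finite-state query chains, the QAoII problem is always indexable. With source transition probabilities bounded below, the WI policy is asymptotically optimal for every such network exactly when the sources are binary. For larger alphabets it can sustain an oscillation that costs a fixed amount per user, while the simulation policy of Lemma 1 remains asymptotically optimal.

The constants are not optimized, and Theorem 3 does not claim that the loss is numerically large. Its construction uses one class with Markov queries. Whether the WI policy can fail with purely Bernoulli queries, for $N\ge3$ and outside the regime of Corollary 1, is not settled here.
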